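# A SHARP LOCAL CONVERGENCE ANALYSIS FOR A RELAXED SECANT–LIKE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We add a step length to the Secant–like method for nonsmooth generalized equations in Banach spaces. Let θ be the product of an Aubin modulus and a Lipschitz constant of the linearization error. The usual perturbation argument gives the ratio θ/(1−θ) and requires θ < 1/2. When the unknown lies in a Hilbert space, we show that for every θ < 1 the suitably relaxed method admits a sequence converging locally to a prescribed, possibly nonisolated, solution with any q–linear ratio above θ. In each Banach space of dimension at least two we determine the best one–step ratio and the range of θ in which it is less than one. For isolated solutions in superreflexive spaces, a projection step gives r–linear convergence for all θ < 1. The main tool is a theorem on the location of fixed points of set–valued contractions.

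**MSC 2020.** 65J15, 65K15, 47H04, 49J53, 49M15.

**Key words.** Generalized equation, Secant–like method, relaxation, Aubin continuity, divided difference, set–valued contraction, optimal ratio.

## 1. INTRODUCTION

Let $X\neq\{0\}$ and $Y$ be real Banach spaces, let $F:X\to Y$ be continuous, and let $G:X\rightrightarrows Y$ have closed graph. We want to approximate a solution $x^*$ of

$$0\in F(x)+G(x). \tag{1}$$

This model goes back to Robinson [17] and covers equations, systems of inequalities and variational inequalities. We do not assume that $F$ is differentiable. Instead, for distinct points $x,y$ near $x^*$ we are given a divided difference, that is, a bounded linear operator $[x,y;F]:X\to Y$ with

$$[x,y;F](y-x)=F(y)-F(x). \tag{2}$$

Fix $\beta\in[0,1)$ and $t\in(0,1]$. Starting from distinct points $x_0,x_1$, we study the iteration

$$\begin{cases} y_k=\beta x_k+(1-\beta)x_{k-1},\\ 0\in F(x_k)+[y_k,x_k;F](z_k-x_k)+G(z_k),\\ x_{k+1}=x_k+t(z_k-x_k).\end{cases} \tag{3}$$

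We call the inclusion in (3) the subproblem. For $t=1$ this is the Secant–like method. Taking $t<1$ requires no further subproblem and no further value of $F$.

The case $t=1$ was studied for equations by Hernández and Rubio [15], and for (1) in [3], [16], [4]. The main theorem of Argyros and Hilout [4] assumes Aubin continuity with constants $M,a,b$, a center condition on the divided differences with modulus $\omega$, and bounds $\|[x,x^*;F]\|\le d_0$ and $\|[x,y;F]\|\le d<1/M$. It asserts that some sequence converges q–linearly to $x^*$ with any ratio $c$ such that

$$c_0=\frac{M\,\omega(2a(1-\beta),a)}{1-Md_0}<c<1. \tag{4}$$

We shall see that this assertion fails for $t=1$, and that for Hilbert $X$ relaxation recovers the ratio (4) under the regularity hypothesis used in the proof in [4].

Later work on related methods meets a threshold of one half. The quasi–Newton theorems in [2] and [9, Theorem 6] require the regularity modulus times the error of the initial operator to be less than $1/2$. The nonsmooth Newton theorems in [1], [7], [8] assume regularity of the linearized maps themselves. Suppose that this regularity is deduced from a modulus $M$ and a linearization error with Lipschitz constant $\ell$, and put $\theta=M\ell$. The resulting modulus is $M/(1-\theta)$ and the resulting ratio is $\theta/(1-\theta)$, so one again needs $\theta<1/2$.

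Our aim is to pass this threshold and to find out how far one can go. Under assumptions $(\mathcal A1)$–$(\mathcal A3)$ below, which define $M$, $\ell$ and $\theta<1$, we prove the following.

- If $X$ is a Hilbert space and $t=1-\theta^2$, then (3) admits a sequence converging locally to $x^*$ with any ratio $c\in(\theta,1)$. The space $Y$ is arbitrary and $x^*$ need not be isolated.
- In a general Banach space the same holds with an explicit quantity $c_X(\theta,t)$ in place of $\theta$. It is less than one for some $t$ exactly when $\theta<1/K_X$, where $K_X\in[1,2]$ is a classical constant of $X$. If $\dim X\ge2$, no smaller one–step ratio is possible.
- If $X$ is superreflexive and the isolation assumption $(\mathcal A4)$ holds, replacing the last line of (3) by a projection gives local r–linear convergence for every $\theta<1$. In $\ell^\infty$, no deterministic update based on the subproblem data achieves local convergence for all problems with $\theta=1/2$.

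For $\theta=1$ the subproblem may have no solution, so the range $\theta<1$ cannot be enlarged.

Section 2 contains the assumptions and the fixed point results. Section 3 contains the convergence theorems, the examples showing sharpness, an application and a comparison with [4].

## 2. PRELIMINARIES AND ASSUMPTIONS

We write $B_r(x)$ for a closed ball and $\operatorname{conv}$ for the convex hull. The excess of $C$ over $D$ is $e(C,D)=\sup_{x\in C}\operatorname{dist}(x,D)$, with $e(\emptyset,D)=0$.

**Definition 1** (see [5]). *A map $\Gamma:Y\rightrightarrows X$ is pseudo–Lipschitz, or Aubin continuous, around $(0,x^*)$ with positive constants $(M,a,b)$ if $x^*\in\Gamma(0)$ and*

$$e(\Gamma(y')\cap B_a(x^*),\Gamma(y''))\le M\|y'-y''\|\quad\text{for all }y',y''\in B_b(0).$$

We use the fixed point theorem of Dontchev and Hager [10].

**Lemma 1.** *Let $\phi:X\rightrightarrows X$ have closed values, and let $\eta\in X$, $r>0$, $0\le\lambda<1$. Suppose that $\operatorname{dist}(\eta,\phi(\eta))<r(1-\lambda)$ and that $e(\phi(p)\cap B_r(\eta),\phi(p'))\le\lambda\|p-p'\|$ for all $p,p'\in B_r(\eta)$. Then $\phi$ has a fixed point in $B_r(\eta)$.*

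Lemma 1 bounds the distance to a fixed point. We also need information about its direction. For $w\in X$ and $0\le\lambda<1$ define the Apollonius set

$$U_\lambda(w)=\{u\in X:\ \|u-w\|\le\lambda\|u\|\}.$$

Its elements satisfy

$$\frac{\|w\|}{1+\lambda}\le\|u\|\le\frac{\|w\|}{1-\lambda}. \tag{5}$$

The fixed point of a single–valued $\lambda$–contraction $\phi$ clearly lies in $\eta_0+U_\lambda(\phi(\eta_0)-\eta_0)$ for every $\eta_0$. The next lemma is a substitute for this fact for set–valued maps, whose values need not be convex.

**Lemma 2.** *Let $\phi:X\rightrightarrows X$ have closed values. Let $\eta_1\in\phi(\eta_0)$, $w=\eta_1-\eta_0$, $0\le\lambda<1$ and $r>\|w\|/(1-\lambda)$. Suppose that*

$$e(\phi(p)\cap B_r(\eta_1),\phi(p'))\le\lambda\|p-p'\|\quad\text{for all }p,p'\in B_r(\eta_1). \tag{6}$$

*Then for every $\varepsilon>0$ the map $\phi$ has a fixed point $z\in B_r(\eta_1)$ with*

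$$\operatorname{dist}\big(z-\eta_0,\operatorname{conv}U_\lambda(w)\big)\le\varepsilon .$$

In the proof a point $p$ pursues a slower point $q\in\phi(p)$. For the Euclidean pursuit game, capture near the initial Apollonius disc was proved by Dorothy, Maity, Shishika and Von Moll [12]. The strategy below works for every norm. It corrects the accumulated error at each step, in the manner of Blackwell's approachability theorem [6]. For other results on the fixed point sets of set–valued contractions, see Saint Raymond [18].

*Proof.* Put $R=\|w\|/(1-\lambda)$. Choose an integer $N$ so large that, with $h=1/N$ and $\kappa=(2R+1)h$,

$$r':=\frac{2\kappa}{1-\lambda}\le\min\{\varepsilon,\ r-R\}.$$

We construct $u_0,\dots,u_{N-1}\in U_\lambda(w)$ and points

$$p_j=\eta_0+h\sum_{i<j}u_i,\qquad q_j\in\phi(p_j)\qquad(0\le j\le N)$$

such that the errors $\rho_j=q_j-p_j-(1-jh)w$ satisfy

$$\|\rho_j\|\le 2hR+jh^2\le\kappa. \tag{7}$$

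Such points automatically lie in $B_r(\eta_1)$. Indeed, $\sigma_j=h\sum_{i<j}(u_i-w)$ has norm at most $\lambda R$ by (5). Hence

$$\|p_j-\eta_1\|=\|\sigma_j-(1-jh)w\|\le R,\qquad \|q_j-\eta_1\|=\|\sigma_j+\rho_j\|\le R+\kappa\le r .$$

Start with $q_0=\eta_1$, so that $\rho_0=0$. Suppose that $p_j,q_j$ are constructed and $j<N$. Choose a unit vector $v$ with $\rho_j=\|\rho_j\|v$. The continuous function $s\mapsto s-\lambda\|w+sv\|$ is nonpositive at $0$ and nonnegative at $R$. Let $s\in[0,R]$ be a zero of it and put $u_j=w+sv$. Then $\|u_j-w\|=s=\lambda\|u_j\|$, so $u_j\in U_\lambda(w)$.

Since $\lambda\|p_{j+1}-p_j\|=hs$, condition (6) provides $q_{j+1}\in\phi(p_{j+1})$ with $\|q_{j+1}-q_j\|\le hs+h^2$. Now

$$\rho_{j+1}=(\|\rho_j\|-hs)\,v+(q_{j+1}-q_j),$$

and therefore

$$\|\rho_{j+1}\|\le\big|\|\rho_j\|-hs\big|+hs+h^2\le\max\{\|\rho_j\|,2hR\}+h^2 .$$

This proves (7) for $j+1$.

At the last step, $p_N-\eta_0\in\operatorname{conv}U_\lambda(w)$ and

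$$\operatorname{dist}(p_N,\phi(p_N))\le\|\rho_N\|\le\kappa<r'(1-\lambda).$$

As $B_{r'}(p_N)\subset B_r(\eta_1)$, Lemma 1 gives a fixed point $z\in B_{r'}(p_N)$. □

Our ratio of convergence will be

$$c_X(\theta,t)=\sup\{\|w-tu\|:\ \|w\|=1,\ u\in U_\theta(w)\}\qquad(0\le\theta<1,\ 0<t\le1).$$

By homogeneity and convexity of the norm,

$$\|w-tu\|\le c_X(\theta,t)\|w\|\quad\text{for all }w\in X,\ u\in\operatorname{conv}U_\theta(w). \tag{8}$$

We also put

$$K_X=\max\Big\{1,\ \sup\big\{\|I-f(\cdot)v\|:\ v\in X,\ f\in X^*,\ \|v\|=\|f\|=f(v)=1\big\}\Big\}.$$

Clearly $1\le K_X\le2$, and $K_X=1$ in a Hilbert space. By Thele [20], $K_X$ is the Lipschitz constant of the radial projection onto the unit ball, and $K_X<2$ if and only if $X$ is uniformly nonsquare. Our proofs use only the definition.

**Lemma 3.** (a) *The function $c_X(\cdot,t)$ is nondecreasing and continuous on $[0,1)$.*

(b) *We have*

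$$c_X(\theta,t)\ge\max\Big\{1-\frac t{1+\theta},\ \frac t{1-\theta}-1\Big\}\ge\theta .$$

*The first inequality is an equality if $t=1$ or if $X$ is a Hilbert space. The second is an equality if $t=1-\theta^2$.*

(c) *If $0<t<1-K_X\theta$, then*

$$c_X(\theta,t)\le1-\frac{t(1-t-K_X\theta)}{1+\theta}<1 .$$

*If $K_X\theta\ge1$, then $c_X(\theta,t)\ge1$ for all $t$.*

*Proof.* (a) Monotonicity is clear. Let $\theta<\theta'<1$, $\|w\|=1$ and $u\in U_{\theta'}(w)$. Put $\tilde w=u+(\theta/\theta')(w-u)$. Then $u\in U_\theta(\tilde w)$ and, by (5), $\|\tilde w-w\|\le\gamma:=(\theta'-\theta)/(1-\theta')$. So (8) gives $c_X(\theta',t)\le(1+\gamma)c_X(\theta,t)+\gamma$, and continuity follows.

(b) The first inequality comes from $u=w/(1\pm\theta)$. Both terms of the maximum equal $\theta$ at $t=1-\theta^2$. One decreases in $t$ and the other increases, which gives the second inequality.

Let $\|w\|=1$. For $t=1$, (5) gives $\|w-u\|\le\theta/(1-\theta)$ on $U_\theta(w)$. In a Hilbert space, expanding the squares shows that $U_\theta(w)$ is the ball with center $w/(1-\theta^2)$ and radius $\theta/(1-\theta^2)$. Hence

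$$c_X(\theta,t)=\Big|1-\frac t{1-\theta^2}\Big|+\frac{t\theta}{1-\theta^2},$$

which is the stated maximum.

(c) Let $0<t<1-K_X\theta$, $\|w\|=1$ and $u\in U_\theta(w)$. Put $\psi(s)=\|w-su\|$ for $s\in\mathbb R$.

Take any $s<1-K_X\theta$. Then $\psi(s)\ge(1-s-\theta)\|u\|>0$. Let $v=(w-su)/\psi(s)$, and let $f$ be any functional with $\|f\|=f(v)=1$. The operator $\Pi=I-f(\cdot)v$ annihilates $w-su$, so $(1-s)\Pi u=\Pi(u-w)$. Consequently

$$|f(u)|\ge\|u\|-\|\Pi u\|\ge\Big(1-\frac{K_X\theta}{1-s}\Big)\|u\|>0. \tag{9}$$

Let $s_0$ minimize $\psi$ on $\mathbb R$. Either $\psi(s_0)=0$ or, by the Hahn–Banach theorem, $w-s_0u$ has a norming functional that vanishes at $u$. In both cases the preceding paragraph forces $s_0\ge1-K_X\theta>t$.

Now take $s=t$ and a corresponding $f$. From

$$\psi(t)\ge\psi(s_0)\ge f(w-s_0u)=\psi(t)-(s_0-t)f(u)$$

we get $f(u)\ge0$. By (9) and (5), $f(u)\ge(1-t-K_X\theta)/(1+\theta)$. Since $\psi(t)=f(w)-tf(u)\le1-tf(u)$, the first assertion follows.

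Suppose next that $K_X\theta>1$. Choose $v,f$ as in the definition of $K_X$, and $p\in X$, such that $\theta\|p-f(p)v\|>\|p\|$. Put $u=p-f(p)v$ and $w=-f(p)v$. Then $w\ne0$ because $\theta<1$. Moreover $u\in U_\theta(w)$ and $f(u)=0$. Thus $\|w-tu\|\ge|f(w)|=\|w\|$, and $c_X(\theta,t)\ge1$. The case $K_X\theta=1$ follows from (a). □

The next lemma is a standard uniform form of the Lyusternik–Graves theorem (see [11]). We include its short proof.

**Lemma 4.** *Let $H:X\rightrightarrows Y$ have closed graph, and let $H^{-1}$ be pseudo–Lipschitz around $(0,x^*)$ with constants $(M,a,b)$. Let $0\le\mu<1/M$ and $M'=M/(1-M\mu)$. There are $a'\in(0,a]$ and $b'>0$ such that $(h+H)^{-1}$ is pseudo–Lipschitz around $(0,x^*)$ with constants $(M',a',b')$ whenever $h:X\to Y$ is $\mu$–Lipschitz on $B_a(x^*)$ and $h(x^*)=0$.*

*Proof.* Choose $a',b'$ so small that $a''=a'+3M'b'\le a$ and $b'+\mu a''\le b$. Let $y'\ne y''$ lie in $B_{b'}(0)$ and let $\eta\in(h+H)^{-1}(y')\cap B_{a'}(x^*)$. For $p\in B_{a''}(x^*)$, both $y'-h(p)$ and $y''-h(p)$ lie in $B_b(0)$.

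Put $\phi(p)=H^{-1}(y''-h(p))$. Then $\operatorname{dist}(\eta,\phi(\eta))\le M\|y'-y''\|$, and Lemma 1 applies with $\lambda=M\mu$ and any $r\in(M'\|y'-y''\|,3M'b']$. The fixed points of $\phi$ are the points of $(h+H)^{-1}(y'')$. Let $r$ decrease to $M'\|y'-y''\|$. □

We now state our assumptions. Let $M,\ell,a,b>0$. For each $x\in B_a(x^*)\setminus\{x^*\}$ let $P_x:X\to Y$ be a continuous function with $P_x(x)=F(x)$. We require the following for all such $x$.

$(\mathcal A1)$ For every $y\in B_a(x^*)\setminus\{x\}$, the function $P_x-[y,x;F]$ is $\ell$–Lipschitz on $B_a(x^*)$.

$(\mathcal A2)$ The map $(P_x+G)^{-1}$ is pseudo–Lipschitz around $(0,x^*)$ with constants $(M,a,b)$.

$(\mathcal A3)$ $\theta:=M\ell<1$.

The following isolation assumption is used only where it is named.

$(\mathcal A4)$ $(P_x+G)^{-1}(0)\cap B_{3a}(x^*)=\{x^*\}$.

The functions $P_x$ enter only the analysis. The two main choices are $P_x=F$ and the center secant

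$$P_x(p)=F(x^*)+[x,x^*;F](p-x^*). \tag{10}$$

Corollary 1 uses them to derive our assumptions from conditions of the kind imposed in [4], [16]. Finally, put

$$r_0=\min\Big\{a,\frac b{2\ell}\Big\},\qquad\delta_0=(1-\theta)r_0 .$$

If an iterate $x_k$ with $k\ge1$ equals $x^*$, the method stops and the sequence is continued by $x^*$.

## 3. CONVERGENCE STUDY

Our main result is the following.

**Theorem 1.** *Assume $(\mathcal A1)$–$(\mathcal A3)$. Let $t\in(0,1]$, $c_X(\theta,t)<c<1$ and $0<\delta<\delta_0$. For all distinct $x_0,x_1\in B_\delta(x^*)$ there is a sequence generated by* (3) *such that*

$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|\qquad(k\ge1). \tag{11}$$

*Admissible $t$ and $c$ exist if and only if $\theta<1/K_X$. If $X$ is a Hilbert space, then for every $\theta<1$ one may take $t=1-\theta^2$ and any $c\in(\theta,1)$.*

*If $(\mathcal A4)$ also holds, then every choice of subproblem solutions $z_k\in B_{r_0}(x^*)$ gives* (11)*, with $c_X(\theta,t)$ in place of $c$.*

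We first analyze one subproblem.

**Proposition 1.** *Assume $(\mathcal A1)$–$(\mathcal A3)$. Let $0<\|x-x^*\|<\delta_0$ and $y\in B_a(x^*)\setminus\{x\}$, and put*

$$Z=\{z\in B_{r_0}(x^*):\ 0\in F(x)+[y,x;F](z-x)+G(z)\}.$$

(a) *For every $\varepsilon>0$ there is $z\in Z$ with $\operatorname{dist}(z-x,\operatorname{conv}U_\theta(x^*-x))\le\varepsilon$.*

(b) *Under $(\mathcal A4)$, every $z\in Z$ satisfies $\|z-x^*\|\le\theta\|z-x\|$.*

*Proof.* Define

$$\Gamma=(P_x+G)^{-1},\qquad g(p)=P_x(p)-F(x)-[y,x;F](p-x),\qquad\phi(p)=\Gamma(g(p)).$$

The values of $\phi$ are closed, because $P_x$ is continuous and $G$ has closed graph. The fixed points of $\phi$ in $B_{r_0}(x^*)$ are exactly the points of $Z$.

Since $g(x)=0$, we have $x^*\in\phi(x)$. By $(\mathcal A1)$,

$$\|g(p)\|\le\ell\|p-x\|\le2\ell r_0\le b\qquad(p\in B_{r_0}(x^*)). \tag{12}$$

Hence, for $p,p'\in B_{r_0}(x^*)$, assumptions $(\mathcal A2)$ and $(\mathcal A1)$ give

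$$e(\phi(p)\cap B_{r_0}(x^*),\phi(p'))\le M\|g(p)-g(p')\|\le\theta\|p-p'\|.$$

Also $r_0>\|x^*-x\|/(1-\theta)$. Lemma 2 with $\eta_0=x$, $\eta_1=x^*$ and $\lambda=\theta$ proves (a).

For $z\in Z$, assumption $(\mathcal A2)$ and (12) give $\operatorname{dist}(z,\Gamma(0))\le M\|g(z)\|\le\theta\|z-x\|$. Under $(\mathcal A4)$, every point of $\Gamma(0)\setminus\{x^*\}$ is farther than $2a$ from $z$, whereas $\|z-x^*\|\le a$. Thus $\operatorname{dist}(z,\Gamma(0))=\|z-x^*\|$, which proves (b). □

*Proof of Theorem 1.* Suppose that $x_{k-1},x_k\in B_\delta(x^*)$ are distinct and that $w=x^*-x_k\ne0$. Then $y_k\in B_\delta(x^*)$, and $y_k\ne x_k$ because $\beta<1$. Take $z_k$ from Proposition 1(a) with $\varepsilon=(c-c_X(\theta,t))\|w\|$. By (8),

$$\|x_{k+1}-x^*\|=\|w-t(z_k-x_k)\|\le c_X(\theta,t)\|w\|+t\varepsilon\le c\|w\|.$$

In particular $x_{k+1}\in B_\delta(x^*)$ and $x_{k+1}\ne x_k$, so the induction continues.

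Under $(\mathcal A4)$, Proposition 1(b) says that $z_k-x_k\in U_\theta(w)$ for every solution $z_k\in B_{r_0}(x^*)$. The estimate then holds with $\varepsilon=0$. The statements on admissible $t$ and $c$ follow from Lemma 3. □

To connect Theorem 1 with [4] and [16], consider the following conditions near $x^*$. The functions $\omega,\overline\omega:\mathbb R_+^2\to\mathbb R_+$ are continuous and nondecreasing in each variable.

$(\mathcal H1)$ $\|[x,x^*;F]-[u,v;F]\|\le\omega(\|x-u\|,\|x^*-v\|)$.

$(\mathcal H1)^\star$ $\|[x,y;F]-[u,v;F]\|\le\overline\omega(\|x-u\|,\|y-v\|)$.

$(\mathcal H2)$ For $H=F+G$, the map $H^{-1}$ is pseudo–Lipschitz around $(0,x^*)$ with constants $(M,a,b)$.

$(\mathcal H2)'$ The same holds for $H=F(x^*)+G$.

The theorem in [4] is stated with $(\mathcal H2)$, but its proof uses $(\mathcal H2)'$; see formula (11) there. We treat both.

**Corollary 1.** *Suppose that one of the following holds, and define $\theta_0$ accordingly.*

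(i) *$(\mathcal H1)$, $(\mathcal H2)'$, $\|[x,x^*;F]\|\le d_0$ near $x^*$, and $M(d_0+\omega(0,0))<1$. Put $\theta_0=\dfrac{M\omega(0,0)}{1-Md_0}$.*

(ii) *$(\mathcal H1)$, $(\mathcal H2)$ and $M\omega(0,0)<1/2$. Put $\theta_0=\dfrac{M\omega(0,0)}{1-M\omega(0,0)}$.*

(iii) *$(\mathcal H1)^\star$, $(\mathcal H2)$ and $M\overline\omega(0,0)<1$. Put $\theta_0=M\overline\omega(0,0)$.*

*If $c_X(\theta_0,t)<c<1$, there is $\delta>0$ such that from all distinct $x_0,x_1\in B_\delta(x^*)$ method* (3) *admits a sequence satisfying* (11)*. If $X$ is a Hilbert space, this applies to $t=1-\theta_0^2$ and every $c\in(\theta_0,1)$.*

*Proof.* Replace $a$ by a small $\rho>0$. In case (iii) take $P_x=F$. By (2) and $(\mathcal H1)^\star$, assumption $(\mathcal A1)$ holds with any positive $\ell\ge\overline\omega(2\rho,2\rho)$, and $(\mathcal A2)$ is $(\mathcal H2)$.

In cases (i) and (ii) take $P_x$ from (10). Then $P_x(x)=F(x)$ by (2), and $(\mathcal A1)$ holds with any positive $\ell\ge\omega(2\rho,\rho)$. Write $P_x+G=h+H$.

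- In case (i), $h=P_x-F(x^*)$ is Lipschitz with constant $\mu=d_0$.
- In case (ii), $h=P_x-F$ is Lipschitz on $B_\rho(x^*)$ with constant $\mu=\omega(2\rho,\rho)$, by (2) and $(\mathcal H1)$.

In both cases $h(x^*)=0$ and $M\mu<1$ for small $\rho$. Lemma 4 gives $(\mathcal A2)$ with modulus $M/(1-M\mu)$ and with radii independent of $x$.

Taking $\rho$ small, we obtain $(\mathcal A1)$–$(\mathcal A3)$ with $\theta$ as close to $\theta_0$ as we wish. Apply Lemma 3(a), (b) and Theorem 1. □

In each of the three cases, $(\mathcal A4)$ also holds after decreasing $a$, provided that $x^*$ is isolated in $H^{-1}(0)$. This is immediate in case (iii). In the other cases, any zero $p$ of $h+H$ in a small ball about $x^*$, chosen independently of $x$, satisfies $\|p-x^*\|=\operatorname{dist}(p,H^{-1}(0))\le M\mu\|p-x^*\|$. Hence $p=x^*$.

Under $(\mathcal A4)$ the full range $\theta<1$ can be reached outside Hilbert spaces. Suppose that $X$ has a uniformly convex norm $|\cdot|$ with

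$$\|\cdot\|\le|\cdot|\le L\|\cdot\|. \tag{13}$$

Such a norm exists exactly when $X$ is superreflexive [13]. Examples are all finite–dimensional spaces and $L^p$ for $1<p<\infty$. Balls and assumptions continue to refer to the original norm.

Put $s_k=\|z_k-x_k\|$ and $m(1)=1$. For $k\ge2$ put $m(k)=k$ if $s_k\le s_{m(k-1)}/2$, and $m(k)=m(k-1)$ otherwise. Replace the last line of (3) by

$$x_{k+1}=\text{the point of }\ C_k=\bigcap_{i=m(k)}^kB_{\theta s_i}(z_i)\ \text{ nearest to }x_{m(k)}\text{ in the norm }|\cdot|. \tag{14}$$

This is a restarted outer approximation step in the spirit of Haugazeau [14]. It involves neither $F$ nor $G$.

**Theorem 2.** *Assume $(\mathcal A1)$–$(\mathcal A4)$, and let $|\cdot|$ be a uniformly convex norm satisfying* (13)*. Let $0<\delta<(1-\theta)\delta_0/(4L)$ and let $x_0,x_1\in B_\delta(x^*)$ be distinct. With the update* (14)*, every subproblem has a solution in $B_{r_0}(x^*)$. For every choice of such solutions,*

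$$\|x_{k+1}-x^*\|\le\frac{4L}{1-\theta}\,2^{-\lfloor(k-1)/N\rfloor}\,\|x_1-x^*\|\qquad(k\ge1),$$

*where the integer $N$ depends only on $\theta$, $L$ and the modulus of convexity of $|\cdot|$.*

*Proof.* Put $\varepsilon=(1-\theta)/(4L)$. Suppose that $x_0,\dots,x_k$ are at distance less than $\delta_0$ from $x^*$, that consecutive ones are distinct, and that $x_1,\dots,x_k\ne x^*$. By Proposition 1, $z_k$ exists, and for $1\le i\le k$ we have

$$x^*\in B_{\theta s_i}(z_i),\qquad(1-\theta)s_i\le\|x_i-x^*\|\le2s_i .$$

So $s_i>0$, and the closed convex set $C_k$ contains $x^*$. By uniform convexity, (14) defines a unique point. With $m=m(k)$ we have

$$d_k:=|x_{k+1}-x_m|\le|x^*-x_m|\le2Ls_m, \tag{15}$$

and hence

$$\|x_{k+1}-x^*\|\le4Ls_m\le4Ls_1\le\frac{4L}{1-\theta}\|x_1-x^*\|<\delta_0. \tag{16}$$

Since $x_{k+1}\in B_{\theta s_k}(z_k)$ and $s_k\ge s_m/2$,

$$|x_{k+1}-x_k|\ge(1-\theta)s_k\ge2\varepsilon Ls_m>0. \tag{17}$$

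Thus the iteration is well defined.

Choose $\gamma\in(0,1)$ such that $|p|\le1$, $|q|\le1$ and $|p-q|\ge\varepsilon$ imply $|p+q|/2\le1-\gamma$. Choose $N$ with $(1-\gamma)^N<\varepsilon$.

Let $k>m=m(k)$. Then $m(k-1)=m$, and $C_{k-1}$ contains $x_k$, $x_{k+1}$ and their midpoint. In particular $d_{k-1}\le d_k$. By (15) and (17), $|x_{k+1}-x_k|\ge\varepsilon d_k$. Therefore

$$d_{k-1}\le\Big|\frac{x_k+x_{k+1}}2-x_m\Big|\le(1-\gamma)d_k .$$

Iterating, and using (17) at the index $m$, we obtain

$$2\varepsilon Ls_m\le d_m\le(1-\gamma)^{k-m}\,2Ls_m .$$

So $k-m<N$, and the function $m(\cdot)$ takes each value at most $N$ times. At each change of $m$, the number $s_m$ is at least halved. Hence $s_{m(k)}\le2^{-\lfloor(k-1)/N\rfloor}s_1$, and (16) gives the result. □

We turn to sharpness. A *test problem of level* $\theta>0$ consists of the following data: $Y=X$, $F=0$, a surjective affine isometry $G$ with zero $x^*$, and divided differences of norm at most $\theta$ with $[x,x^*;F]=0$. Here (2) only requires that $[y,x;F]$ vanish at $x-y$.

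A test problem satisfies $(\mathcal A1)$, $(\mathcal A2)$ and $(\mathcal A4)$ with $P_x=0$, $M=1$, $\ell=\theta$ and arbitrary $a,b$. It also satisfies $(\mathcal H1)$ with $\omega\equiv\theta$, and both $(\mathcal H2)$ and $(\mathcal H2)'$. If $\theta<1$, every subproblem has exactly one solution, by the Neumann series. In that case all hypotheses of [4, Theorem 1] hold, with $d_0=0$ and $d=c_0=\theta$.

An *update rule* is any map that assigns a point $x_{k+1}\ne x_k$ to the data $x_0$ and $(x_i,F(x_i),[y_i,x_i;F],z_i)_{1\le i\le k}$.

**Theorem 3.** *Fix $\beta\in[0,1)$. In each of the following situations there is a test problem of level $\theta$ with distinct starting points, different from $x^*$ and arbitrarily close to it, that behave as stated.*

(a) *Let $\dim X\ge2$, $0<\theta<1$, $t\in(0,1]$ and $c<c_X(\theta,t)$. Then* (3) *gives $\|x_2-x^*\|>c\|x_1-x^*\|$.*

(b) *Let $\dim X\ge2$ and $\theta=1$. Then the first subproblem has no solution.*

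(c) *Let $X$ be the Euclidean plane and $0<\theta<1$. Let $(t,q)$ be either $(1-\theta^2,\theta)$ or $(1,\theta/\sqrt{1-\theta^2})$. Then* (3) *gives $\|x_{k+1}-x^*\|=q\|x_k-x^*\|$ for all $k$.*

(d) *Let $X=\ell^\infty$ and $\theta=1/2$, and let any update rule replace the last line of* (3)*. Then $\inf_k\|x_k-x^*\|>0$.*

*Proof.* In (a)–(c) we take $G(x)=x$, $x^*=0$ and $[y,0;F]=0$.

(a) Choose $w$ and $u\in U_\theta(w)$ with $\|w\|=1$ and $\|w-tu\|>c$. Choose $f$ with $\|f\|=1$ and $f(u)=\|u\|$. The operator $A=f(\cdot)(w-u)/\|u\|$ has norm at most $\theta$, and $Au=w-u$. For $x\ne0$ put $[y,x;F]=A$ if $f(x-y)=0$, and $[y,x;F]=0$ otherwise.

Take $v\in\ker f$ with $\|v\|=1/2$. For $\varepsilon>0$ put $x_1=-\varepsilon w$ and $x_0=x_1+\varepsilon v$. The first subproblem is $A(z-x_1)+z=0$, and its solution is $z_1=x_1+\varepsilon u$. Thus $x_2=-\varepsilon(w-tu)$.

(b) Use the same construction with $\|w\|=\|f\|=f(w)=1$ and $A=-f(\cdot)w$. The first subproblem is $z=f(z-x_1)w$. Applying $f$ gives $f(x_1)=0$, which is false.

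(c) Identify $X$ with $\mathbb C$ and put $E=-(iq-1+t)/(iq-1)$. For both pairs $(t,q)$,

$$|E|^2=\frac{q^2+(1-t)^2}{1+q^2}=\theta^2 .$$

For $x\ne0$, let $[y,x;F]$ be the orthogonal projection onto the line $i(x-y)\mathbb R$, followed by multiplication by $E$. Start with any $x_0\ne0$ and $x_1=iqx_0$.

Suppose that $x_k=iqx_{k-1}$. The vector

$$u=\frac{(iq-1)x_k}t=\frac{iq(x_k-x_{k-1})}t$$

lies on the line $i(x_k-y_k)\mathbb R$. Hence $[y_k,x_k;F]u=Eu=-(x_k+u)$. So $z_k=x_k+u$ and $x_{k+1}=iqx_k$.

(d) Index the coordinates by triples $(n,k,j)$ with $n,k\ge1$ and $j\in\{1,2\}$, and call $n$ the block number. Let $\tau\in\ell^\infty$ equal $2^{-n}$ on block $n$. For a vector of signs $\sigma$, to be chosen, put $G(x)=\sigma x-\tau$ with coordinatewise multiplication. Then $x^*=\sigma\tau$.

We construct runs $n=1,2,\dots$ of the method in turn. Run $n$ fixes the signs in block $n$. Let $\bar x$ equal $\sigma\tau$ on the blocks before $n$ and vanish elsewhere. Whatever the remaining signs are, $\|\bar x-x^*\|=2^{-n}$. Start run $n$ from two distinct points within $2^{-n-1}$ of $\bar x$.

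At step $k$ choose a functional $f$ of norm one, depending only on the coordinates $(n,k,1)$ and $(n,k,2)$, such that

$$f(x_k-y_k)=0,\qquad f(x_k)\le0 .$$

Fix the signs at these two coordinates so that $f(\sigma)=1$. Then

$$\|x^*-x_k\|\ge f(x^*-x_k)\ge2^{-n}. \tag{18}$$

If the pair $(y_k,x_k)$ has occurred before, in this run or an earlier one, keep the operator and the subproblem solution assigned then. Otherwise obtain $z_k$ from $\bar x$ by replacing these two coordinates with those of $2\sigma\tau$.

The vector $G(z_k)$ vanishes on the earlier blocks, equals $2^{-n}$ at the two coordinates, and equals $-\tau$ elsewhere. So it has norm $2^{-n}$ and does not depend on signs chosen later. Also $f(z_k-x_k)\ge2^{1-n}$. Put

$$[y_k,x_k;F]=-\frac{f(\cdot)}{f(z_k-x_k)}\,G(z_k).$$

This operator has norm at most $1/2$, vanishes at $x_k-y_k$, and makes $z_k$ the solution of the subproblem. The update rule now determines $x_{k+1}$.

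After all runs, set every remaining divided difference equal to zero. By (18), no pair of the form $(y,x^*)$ has been used, so $[y,x^*;F]=0$. We have obtained a test problem of level $1/2$, and (18) proves the claim. □

**Application 1.** Let $C$ be a nonempty closed convex subset of $X=L^2(\Omega)$ and let $G$ be its normal cone map. Let

$$F(x)=Tx+\ell x^++\zeta,$$

where $\zeta\in X$, $x^+$ is the positive part of $x$, and $T$ is a bounded linear operator with $(Tx;x)\ge\alpha\|x\|^2$ for some $\alpha>0$. Then (1) is the variational inequality

$$x^*\in C,\qquad(F(x^*);x-x^*)\ge0\quad\text{for all }x\in C .$$

Since $F$ is Lipschitz and strongly monotone with constant $\alpha$, the map $(F+G)^{-1}$ is everywhere defined, single–valued and $(1/\alpha)$–Lipschitz.

Take $[x,y;F]=T+\ell D$, where $D$ multiplies by $(y^+-x^+)/(y-x)$ on $\{x\ne y\}$ and by $0$ elsewhere. These multipliers take values in $[0,1]$, so any two divided differences differ by at most $\ell$ in norm. If $0<\ell<\alpha$, assumptions $(\mathcal A1)$–$(\mathcal A4)$ hold with $P_x=F$, $\theta=\ell/\alpha$ and arbitrary $a,b$. Method (3) with $t=1-(\ell/\alpha)^2$ therefore converges from all distinct starting points, with ratio $\ell/\alpha$.

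**Remark 1.** We compare our results with those of [4]. By Theorem 3(c), the unrelaxed method can have ratio $c_0/\sqrt{1-c_0^2}$ at every step under the hypotheses of [4, Theorem 1]. It can therefore fail to converge when $c_0\ge1/\sqrt2$.

The proof in [4] chooses $\lambda\ge Md$ with $c(1-\lambda)\ge M\omega(2a(1-\beta),a)$. This is possible only if

$$c\ge\overline{c_0}:=\frac{M\omega(2a(1-\beta),a)}{1-Md}.$$

Under $(\mathcal H2)'$, that argument thus yields the ratio $\overline{c_0}$.

When $X$ is a Hilbert space, Corollary 1(i) gives the relaxed method every ratio above $\theta_0$. Taking $d_0\le d$, as we may, we have

$$\theta_0\le c_0\le\overline{c_0},$$

and the hypothesis $Md<1$ is no longer needed. In other Banach spaces the bound $\overline{c_0}$, which uses the additional constant $d$, can be smaller than ours. The sharpness in Theorem 3 refers to bounds in terms of $\theta$.

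**Remark 2.** In a Hilbert space $\theta$ need not be known exactly. By Lemma 3(b), every $t\in(0,1]$ with $t<2(1-\theta)$ is admissible.

Turning a relative error bound into a decrease of distance by a shortened step is a classical Hilbert space device; compare Zarantonello [21] and Solodov and Svaiter [19]. Under $(\mathcal A4)$, Proposition 1(b) supplies such a bound directly. Lemma 2 is what makes the device available under Aubin continuity alone. In that generality Theorem 1, like the theorem of [4], asserts the existence of a suitable sequence and gives no rule for choosing among several solutions of a subproblem.

Finally, the proofs of Theorems 1 and 2 never use (2). They remain valid when $[y_k,x_k;F]$ is replaced by any bounded linear operators $A_k$ such that $P_{x_k}-A_k$ is $\ell$–Lipschitz on $B_a(x^*)$.
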